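# SINGULAR SADDLE-POINTS OF TWO BILINEARLY COUPLED SCALAR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the regularity of the saddle-point of $J_1(v_1)-J_2(v_2)+b(v_1,v_2)$. Here $J_k$ is a smooth uniformly convex integral of the gradient of one scalar function, and $b$ is the bilinear form of the wave operator. For $n\ge3$ and $2-\frac n2<\alpha<\frac52-\frac n2$, we construct $J_1,J_2$ whose saddle-point in the unit ball of $\mathbb R^n$, for suitable smooth boundary data, is homogeneous of degree $\alpha$. The bound $2-\frac n2$ is optimal. In particular the saddle-point can be non-Lipschitz for $n=3$ and unbounded for $n=5$. If $n\not\equiv3\pmod 4$, $J_2$ can be a multiple of the Dirichlet integral. We give applications to an optimal control problem and to minimizers from $\mathbb R^n$ into $\mathbb R^n$.

## Introduction.

We use the following convention for a real function $J$ on a product $K_1\times K_2$.

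**DEFINITION.** A pair $(u_1,u_2)\in K_1\times K_2$ is a saddle-point of $J$ if

$$(0)\qquad J(u_1,v_2)\le J(u_1,u_2)\le J(v_1,u_2),\qquad\forall v_1\in K_1,\ \forall v_2\in K_2 .$$

LEMAIRE ([7], § 4) obtained existence, uniqueness and a characterization of the saddle-point of
$$J_1(v_1)-J_2(v_2)+b(v_1,v_2),$$
for $J_1,J_2$ strictly convex and coercive and $b$ bilinear. He applied this to pairs of nonlinear partial differential equations. We ask whether the weak solutions so obtained are regular.

Take the most favourable case. Each player chooses one scalar function, $J_k(v)=\int H_k(\nabla v)\,dx$ with $H_k$ smooth, uniformly convex and of bounded Hessian, and $b$ has constant coefficients. Without the coupling, both solutions are smooth by the theorem of DE GIORGI [2] and NASH [10]. With the coupling, the energy method still gives second derivatives in $L^q_{\rm loc}$ for some $q>2$.

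We show that this estimate is optimal in every dimension $n\ge3$. For $n\not\equiv3\pmod4$ it remains optimal when one of the two equations is linear with constant coefficients.

Singular solutions of elliptic systems go back to DE GIORGI [3] for linear systems with discontinuous coefficients. For one complex linear equation with such coefficients, see MAZ'YA, NAZAROV and PLAMENEVSKII [8] and FREHSE [5]. For smooth uniformly convex integrands depending on the gradient alone, the first example is due to NEČAS [11]. The closest results known to us are the following.

- ŠVERÁK and YAN [12] found non-Lipschitz minimizers from $\mathbb R^3$ into $\mathbb R^5$ and from $\mathbb R^4$ into $\mathbb R^3$, and unbounded ones from $\mathbb R^5$ into $\mathbb R^{14}$.
- MOONEY and SAVIN [9] found a Lipschitz minimizer from $\mathbb R^3$ into $\mathbb R^2$ which is not $C^1$.

Our systems are, like theirs, smooth, autonomous and strongly monotone. They have two unknowns, coupled only through a linear term, and their degrees of homogeneity come arbitrarily close to the critical one.

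The method is a singular perturbation. If $H_1,H_2$ are of size $\varepsilon$, the system tends to two wave equations as $\varepsilon\to0$. Homogeneous waves of degree $\alpha>2-n/2$ have only a weak singularity on the light cone (§ 2). For $\varepsilon>0$ this singularity is replaced by a thin layer. We can prescribe the transmission across the layer by stiffening $H_1,H_2$ in a thin set of directions (§ 3). A shooting argument and Brouwer's theorem then give an exact solution (§ 4, 5). The results are stated in § 1 and the applications are in § 6.

## § 1. Statement of the problem and results.

### 1.1. Notations.

Let $\Omega$ be the unit ball of $\mathbb R^n$. We write $x=(x',t)\in\mathbb R^{n-1}\times\mathbb R$, $r=|x'|$, and
$$B=\operatorname{diag}(-1,\dots,-1,1),\qquad \Box=\operatorname{div}B\nabla=\partial_t^2-\Delta_{x'} .$$
The variable $t$ is only the last space coordinate: our problem is elliptic.

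We denote by $\mathcal H$ the set of $H\in C^\infty(\mathbb R^n)$ such that $M^{-1}I\le D^2H\le MI$ for some $M$. For $H_1,H_2\in\mathcal H$ we consider

$$(1.1)\qquad J(v_1,v_2)=\int_\Omega\big\{H_1(\nabla v_1)-H_2(\nabla v_2)+B\nabla v_1\cdot\nabla v_2\big\}\,dx$$

on $K_1\times K_2$, where $K_k$ is the set of functions of $W^{1,2}(\Omega)$ with a given trace.

### 1.2. Known facts.

By [7], § 4, $J$ has a unique saddle-point. It is characterized by the weak form of

$$(1.2)\qquad \operatorname{div}\nabla H_1(\nabla u_1)+\Box u_2=0,\qquad \operatorname{div}\nabla H_2(\nabla u_2)-\Box u_1=0 .$$

The field $(p_1,p_2)\mapsto(\nabla H_1(p_1)+Bp_2,\ \nabla H_2(p_2)-Bp_1)$ is Lipschitz and strongly monotone. Difference quotients and Gehring's lemma therefore give $u_k\in W^{2,q}_{\rm loc}(\Omega)$ for some $q>2$ (see [6]).

Hence the saddle-point is smooth for $n=2$. It is Hölder continuous for $n=3,4$, with an exponent larger than $1/2$ when $n=3$. If it is homogeneous of degree $\alpha$ and not affine, then $\alpha>2-n/2$.

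### 1.3. Results.

**THEOREM 1.1.** *Let $n\ge3$, $0<\gamma<\frac12$ and*

$$(1.3)\qquad \alpha=2-\frac n2+\gamma .$$

*There exist $H_1,H_2\in\mathcal H$ and $u_1,u_2\in C^\infty(\mathbb R^n\setminus\{0\})$, positively homogeneous of degree $\alpha$ and with nowhere vanishing gradients, such that $(u_1,u_2)$ is the saddle-point of (1.1) for its own boundary values.*

*If $n\not\equiv3\pmod 4$, one can take $H_2(p)=\frac\varepsilon2|p|^2$ with $\varepsilon>0$.*

**COROLLARY 1.1.** *Each of the following occurs for some $H_1,H_2\in\mathcal H$ and some $C^\infty$ boundary data, for both components of the saddle-point:*

(i) *$u_k\notin W^{2,q}_{\rm loc}(\Omega)$, where $n\ge3$ and $q>2$ are given;*

(ii) *$u_k\notin C^{0,\theta}_{\rm loc}(\Omega)$, where $n=3$ and $\frac12<\theta\le1$, or $n=4$ and $0<\theta\le1$, are given;*

(iii) *$u_k\notin L^\infty_{\rm loc}(\Omega)$, where $n\ge5$ is given.*

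**PROOF.** We have $D^2u_k\in L^q(\Omega)$ only if $(n/2-\gamma)q<n$. For (i) and (ii), take $\gamma$ small. For (iii), note that $\alpha<0$. ∎

From now on $n$ and $\gamma$ are fixed. Note that $\alpha<1$ and that $2\alpha$ is not an integer. We identify $\mathbb R^2$ with $\mathbb C$, and $M$ denotes various constants.

## § 2. Homogeneous solutions of the wave equation.

### 2.1. The reduced equation.

Put $z=t/r$. A direct computation gives $\Box(r^\alpha f(z))=r^{\alpha-2}Lf$, where

$$(2.1)\qquad Lf=(1-z^2)f''+2\gamma zf'-2\gamma\kappa f,\qquad \kappa=\frac{\alpha(\alpha+n-3)}{2\gamma}.$$

We have $\kappa\ne0$ and $\alpha-\kappa=\alpha(\alpha-1)/(2\gamma)\neq0$.

The point $z=1$ is a regular singular point, with exponents $0$ and $1+\gamma$. The solutions analytic at this point satisfy $f'(1)=\kappa f(1)$. Thus a solution of $Lf=0$ on $]-1,1[$ or on $]1,\infty[$ has limits
$$\Big(f(1),\ \lim_{z\to1}|z-1|^{-\gamma}(f'-\kappa f)\Big).$$
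We call this pair the *data* of $f$. The data can be prescribed arbitrarily, and they determine $f$. We denote by $g^\sharp$ the solution on $]-1,1[$ with data $(0,1)$.

### 2.2. Three particular solutions.

Let $F$ be the hypergeometric function. The following functions solve $Lf=0$:

$$(2.2)\qquad z^\alpha F\Big(-\frac\alpha2,\frac{1-\alpha}2;\frac{n-1}2;z^{-2}\Big),\qquad z>1,$$

$$(2.3)\qquad z^jF\Big(\frac{j-\alpha}2,\frac{j+3-n-\alpha}2;j+\frac12;z^2\Big),\qquad |z|<1,\quad j=0,1 .$$

The first gives a wave which is smooth on the positive $t$-axis. The other two are even and odd in $z$.

**LEMMA 2.1.** *These functions do not vanish at $z=1$. Let $g,g_0,g_1$ be their multiples equal to $1$ at that point. Then $g$ has data $(1,a)$ with $a\neq0$, and $g_j$ has data $(1,a\mu_j)$, where*

$$(2.4)\qquad \mu_0=\cos\pi\gamma+\sin\pi\gamma\,\tan\frac{\pi\alpha}2,\qquad \mu_1=\cos\pi\gamma-\sin\pi\gamma\,\cot\frac{\pi\alpha}2 .$$

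**PROOF.** In all three cases the parameters of $F(a_1,a_2;a_3;y)$ satisfy $a_3-a_1-a_2=1+\gamma$. The connection formula ([4], 2.10 (1)) reads
$$F=\frac{\Gamma(a_3)\Gamma(1+\gamma)}{\Gamma(a_3-a_1)\Gamma(a_3-a_2)}F_0(y)+\frac{\Gamma(a_3)\Gamma(-1-\gamma)}{\Gamma(a_1)\Gamma(a_2)}(1-y)^{1+\gamma}F_1(y),$$
where $F_0,F_1$ are analytic and equal to $1$ at $y=1$. Since $\alpha$ is not an integer, neither coefficient vanishes.

In each case $1-y\sim2|z-1|$. After normalization, the second datum is therefore a common constant times
$$\pm\frac{\Gamma(a_3-a_1)\Gamma(a_3-a_2)}{\Gamma(a_1)\Gamma(a_2)},$$
the sign being that of $z-1$. Put $x_j=(1+j+\alpha)/2$. The formula $\Gamma(x)\Gamma(1-x)=\pi/\sin\pi x$ gives
$$\mu_j=-\frac{\sin\big(\pi(n-1-j+\alpha)/2\big)}{\sin\pi x_j}=\frac{\sin\pi(x_j-\gamma)}{\sin\pi x_j},$$
which is (2.4). ∎

From (2.4),
$$\frac{\mu_0+\mu_1}2=\cos\pi\gamma-\sin\pi\gamma\cot\pi\alpha,\qquad \frac{\mu_0-\mu_1}2=\frac{\sin\pi\gamma}{\sin\pi\alpha}.$$
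With (1.3), this yields

$$(2.5)\qquad\begin{cases}\{\mu_0,\mu_1\}=\{1,-1\}&\text{if $n$ is even},\\[2pt] \mu_j=\big(1+(-1)^j\sin\pi\gamma\big)/\cos\pi\gamma&\text{if }n\equiv3\pmod4,\\[2pt] \mu_j=\big(1-(-1)^j\sin\pi\gamma\big)/\cos\pi\gamma&\text{if }n\equiv1\pmod4 .\end{cases}$$

## § 3. The layer problem.

### 3.1. Definitions.

For $d_1,d_2>0$ put
$$D(d_1,d_2)=\begin{pmatrix}0&-d_2\\ d_1&0\end{pmatrix}.$$
For $s\in\mathbb R$ and $\varepsilon>0$ we have $(s+\varepsilon D)^{-1}=(s-\varepsilon D)/(s^2+\varepsilon^2d_1d_2)$. Write $\langle s\rangle=(s^2+\varepsilon^2)^{1/2}$. If $d_1,d_2$ stay in a compact subset of $]0,\infty[$, it follows that

$$(3.1)\qquad \|(s+\varepsilon D)^{-1}\|\le\frac M{\langle s\rangle},\qquad \Big\|(s+\varepsilon D)^{-1}-\frac s{\langle s\rangle^2}\Big\|\le\frac{M\varepsilon}{\langle s\rangle^2}.$$

A *layer* is a triple $(h_1,h_2,P)$. The functions $h_k\in C^\infty(\mathbb R)$ satisfy $h_k\ge1$ and are equal to $1$ outside a compact set, and $P=(P_1,P_2):\mathbb R\to\mathbb R^2$ solves

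$$(3.2)\qquad \big(\zeta+D(h_1(P_1),h_2(P_2))\big)\frac{dP}{d\zeta}=\gamma P .$$

In a *family* of layers, the parameter $\lambda$ runs over a compact set $\Lambda$. We require that $h_k(y;\lambda)$ and $P(0;\lambda)$ be continuous, and that the supports of $h_k-1$ lie in a fixed compact set.

By (3.1) with $\varepsilon=1$, the function $Z=(1+\zeta^2)^{-\gamma/2}P$ satisfies $|Z'|\le M|Z|/(1+\zeta^2)$. Hence the solutions of (3.2) are global, and the limits
$$c^\pm=(c_1^\pm,c_2^\pm)=\lim_{\zeta\to\pm\infty}|\zeta|^{-\gamma}P(\zeta)$$
exist. We call $(c^-,c^+)$ the *ends* of the layer. In a family, these limits are uniform and depend continuously on $\lambda$.

If $h_1=h_2=1$, then $D$ is multiplication by $i$ and $P=c^+(\zeta+i)^\gamma$. For these *linear layers*,

$$(3.3)\qquad c^+=e^{-i\pi\gamma}c^- .$$

**REMARK 3.1.** If $c_1^-c_2^-\ne0$, then $P$ is the only solution of (3.2) with the end $c^-$. Indeed, any such solution has $h_k(P_k)=1$ near $-\infty$, so it equals $e^{-i\pi\gamma}c^-(\zeta+i)^\gamma$ there.

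### 3.2. Shearing the ends.

For $\eta=\pm1$ put $\psi_\eta(y)=y\,(\max(\eta y,0))^{1/\gamma}$. For $\tau\ge0$ we define two homeomorphisms of the space $\mathbb R^4$ of pairs $(c^-,c^+)$:
$$S_1^{\eta,\tau}:\ c_2^\pm\mapsto c_2^\pm\mp\tau\psi_\eta(c_1^\pm),\qquad\qquad S_2^{\eta,\tau}:\ c_1^\pm\mapsto c_1^\pm\pm\tau\psi_\eta(c_2^\pm).$$
In each case the other two coordinates are unchanged.

**LEMMA 3.1.** *Let a family of layers, $k\in\{1,2\}$, $\eta=\pm1$ and a continuous function $\tau\ge0$ on $\Lambda$ be given. There are families of layers, with the same $h_{3-k}$, whose ends converge uniformly on $\Lambda$ to $S_k^{\eta,\tau}(c^-,c^+)$.*

**PROOF.** Let $k=1$. Choose $\varphi\in C_c^\infty(]1,2[)$ with $\varphi\ge0$ and $\gamma\int_0^\infty\varphi(\xi^\gamma)\xi^{-2}d\xi=1$. Then

$$(3.4)\qquad \gamma\int_0^\infty y\,\varphi(\eta y\xi^\gamma)\,\xi^{-2}d\xi=\psi_\eta(y).$$

For $R$ large put
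$$h_1^R(y)=h_1(y)+\tau R\,\varphi(\eta R^{-\gamma}y).$$
Let $P^R$ solve (3.2) with $h_1^R,h_2$, and with $P^R(0)=P(0)$.

We have $|P(\zeta)|\le M_0(1+\zeta^2)^{\gamma/2}$. Fix $\xi_0>0$ with $M_0(2\xi_0)^\gamma<1$. If $R\ge1/\xi_0$, then $|P|<R^\gamma$ for $|\zeta|\le R\xi_0$, and so $P^R=P$ on that interval.

For $|\xi|\ge\xi_0$ put $Y(\xi)=|R\xi|^{-\gamma}P^R(R\xi)$. Then $Y(\pm\xi_0)\to c^\pm$ as $R\to\infty$, and
$$Y'=\gamma\Big(\frac{\xi-D/R}{\xi^2+h_1^Rh_2/R^2}-\frac1\xi\Big)Y .$$
Since $h_1^Rh_2/R^2=O(1/R)$, this reads
$$Y_1'=O\Big(\frac{|Y|}{R\xi^2}\Big),\qquad Y_2'=-\gamma\tau\,\frac{Y_1\,\varphi(\eta Y_1|\xi|^\gamma)}{\xi^2}+O\Big(\frac{|Y|}{R\xi^2}\Big).$$
By Gronwall's lemma $Y$ is bounded. Hence $Y_1\to c_1^\pm$ uniformly for $\pm\xi\ge\xi_0$ and $\lambda\in\Lambda$.

Now integrate the second equation from $\pm\xi_0$ to $\pm\infty$. We can pass to the limit uniformly in $\lambda$, because $\varphi$ is Lipschitz and $|\xi|^{\gamma-2}$ is integrable at infinity. As $|c_1^\pm|\xi_0^\gamma<1$, formula (3.4) gives
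$$Y_2(\pm\infty)\to c_2^\pm\mp\tau\psi_\eta(c_1^\pm).$$
The proof for $k=2$ is the same. The sign changes because $d_1$ and $d_2$ enter $D$ with opposite signs. ∎

### 3.3. Attainable ends.

We say that a point of $\mathbb R^4$ is *attainable* if it has a compact neighbourhood $\Lambda$ with the following property. For every $\delta>0$ there is a family of layers, with parameter $\lambda\in\Lambda$, whose ends are within $\delta$ of $\lambda$.

By Lemma 3.1, the homeomorphisms $S_k^{\eta,\tau}$, with $\tau$ constant, map attainable points to attainable points.

**PROPOSITION 3.1.** *The following points are attainable, the first two by families with $h_2\equiv1$:*

(i) *$(c,-c)$, where $c=(-1,1)$;*

(ii) *$(c,e^{i\pi\gamma}c)$, where $c=-ie^{-i\pi\gamma/2}$;*

(iii) *$(c,\mu c)$, where $c=(-1,-1)$ and $\mu>0$ is arbitrary.*

**PROOF.** For $c_1^-<0<c_1^+$ put
$$b^-=\frac{c_1^+-c_1^-\cos\pi\gamma}{\sin\pi\gamma}>0,\qquad b^+=\frac{c_1^+\cos\pi\gamma-c_1^-}{\sin\pi\gamma}>0 .$$
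By (3.3), $(c_1^-,b^-)$ and $(c_1^+,b^+)$ are the ends of a linear layer. The shear $S_1^{+,\tau}$ lowers $b^+$ by any desired amount and changes nothing else. The shear $S_1^{-,\tau}$ does the same to $b^-$. Two applications of Lemma 3.1 thus show that every point of the open set

$$(3.5)\qquad c_1^-<0<c_1^+,\qquad c_2^-<b^-,\qquad c_2^+<b^+$$

is attainable with $h_2\equiv1$.

In case (i) we have $b^\pm=\cot(\pi\gamma/2)>1$. In case (ii) we have $c^\pm=(\pm\sin\frac{\pi\gamma}2,-\cos\frac{\pi\gamma}2)$. Both points satisfy (3.5).

For (iii), put $y=\mu+2\mu^{1+1/\gamma}$. The point $c^-=(-1,1)$, $c^+=(1,-y)$ satisfies (3.5). A suitable shear $S_2^{-,\tau}$ maps it to $c^-=(-1,1)$, $c^+=(-\mu,-y)$. Then $S_1^{-,2}$ maps this point to $c^-=(-1,-1)$, $c^+=(-\mu,-\mu)$. ∎

## § 4. Solutions in a half-space.

In this paragraph we fix a family of layers with $c_1^-c_2^-\neq0$ on $\Lambda$, and we put
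$$C=(C_1,C_2)=c^-/a .$$
All estimates are uniform for $\lambda\in\Lambda$ and $\varepsilon$ small.

### 4.1. The integrands.

Put $e=(x'/r,0)$ and $\nu=e_n-ze$. For $u=r^\alpha f(z)$ we have, at $r=1$,

$$(4.1)\qquad \nabla u=p[f]:=\alpha f e+f'\nu,\qquad D^2u=f''\,\nu\otimes\nu+(\text{terms linear in }f,f').$$

Put $\omega(z,y)=\alpha e+(\kappa+y)\nu$. Where $f\ne0$,

$$(4.2)\qquad p[f]=f\,\omega\big(z,(f'-\kappa f)/f\big).$$

Finally let $\omega^0=\omega(1,0)=(\alpha-\kappa)e+\kappa e_n$.

We consider functions $H_k^\varepsilon(p)$, $k=1,2$, which are smooth for $p\ne0$, positively homogeneous of degree $2$, and invariant under the orthogonal transformations of $p'=(p_1,\dots,p_{n-1})$. They depend continuously on $\lambda$ in $C^2_{\rm loc}(\mathbb R^n\setminus\{0\})$. We say that they are *adapted* to the family if the following hold.

(A1) $\frac\varepsilon2I\le D^2H_k^\varepsilon\le M\varepsilon I$.

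(A2) $H_k^\varepsilon(p)=\frac\varepsilon2|p|^2$ in a fixed open cone containing $\pm e_n$.

(A3) With $z=1-\varepsilon\zeta$, and uniformly for $(\zeta,y)$ bounded and $\lambda\in\Lambda$,
$$\frac1{2\varepsilon}\,D^2H_k^\varepsilon\big(C_k\,\omega(z,\varepsilon^\gamma y/C_k)\big)\nu\cdot\nu\ \to\ h_k(y)\qquad(\varepsilon\to0).$$

To construct such functions, let $m(p)=p_n^2/|p|^2$. Since $\alpha$, $\kappa$ and $\alpha-\kappa$ are not zero,
$$m_0:=m(\omega^0)\in\,]0,1[,\qquad \ell:=\nabla m(\omega^0)\cdot(e_n-e)=\frac{2\alpha\kappa(\alpha-\kappa)}{|\omega^0|^4}\neq0 .$$
Define $G_k$ by $G_k(0)=G_k'(0)=0$ and
$$1+\tfrac12|\omega^0|^2\ell^2\,G_k''(\ell y/C_k)=h_k(y).$$
Let $\chi$ be a smooth function of $p_n/|p|$, with values in $[0,1]$, which vanishes near $\pm e_n$. Put

$$(4.3)\qquad H_k^\varepsilon(p)=\varepsilon|p|^2\Big\{\frac12+\varepsilon^{2\gamma}\chi(p)\,G_k\Big(\frac{m(p)-m_0}{\varepsilon^\gamma}\Big)\Big\}.$$

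If $h_k\equiv1$, then $H_k^\varepsilon(p)=\frac\varepsilon2|p|^2$.

**LEMMA 4.1.** *Suppose that $\chi=1$ near $C_k\omega^0$ for each $k$ such that $h_k\not\equiv1$. Then the functions (4.3) are adapted to the family.*

**PROOF.** The function $G_k''$ is non-negative and compactly supported, so $G_k'$ is bounded. Hence $\varepsilon^{2\gamma}G_k(\varepsilon^{-\gamma}(m-m_0))$ and its first derivative in $m$ are $O(\varepsilon^\gamma)$. Therefore
$$\varepsilon^{-1}D^2H_k^\varepsilon=I+\chi\,G_k''\Big(\frac{m-m_0}{\varepsilon^\gamma}\Big)|p|^2\,\nabla m\otimes\nabla m+O(\varepsilon^\gamma).$$
This gives (A1), and (A2) is clear. At the point considered in (A3),
$$m-m_0=\varepsilon^\gamma\ell y/C_k+O(\varepsilon^{2\gamma}),\qquad |p|^2(\nabla m\cdot\nu)^2\to|\omega^0|^2\ell^2,\qquad|\nu|^2\to2 .$$
This gives (A3). ∎

### 4.2. Crossing the light cone.

Let $f^0$ be the $\mathbb R^2$-valued solution of $Lf=0$ on $]-1,1[$ with data $(C,c^+)$.

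**PROPOSITION 4.1.** *Let $H_1^\varepsilon,H_2^\varepsilon$ be adapted to the family. For $\varepsilon$ small and every $\lambda\in\Lambda$, system (1.2) with $H_k=H_k^\varepsilon$ has a solution $u=r^\alpha f^\varepsilon(z)$ which is smooth in $\{t\ge0\}\setminus\{0\}$ and satisfies $\nabla u_1\ne0$, $\nabla u_2\neq0$ there.*

*The Cauchy data of $f^\varepsilon$ at $z=0$ are continuous in $\lambda$. As $\varepsilon\to0$, they converge uniformly on $\Lambda$ to those of $f^0$.*

**PROOF.** 1) *Near the axis.* Where both integrands equal $\frac\varepsilon2|p|^2$, system (1.2) for $u=u_1+iu_2$ reads $\Box u+i\varepsilon\Delta u=0$. For $r<t$ this equation has the solution

$$(4.4)\qquad u=\frac C{F_*}\,t^\alpha F\Big(-\frac\alpha2,\frac{1-\alpha}2;\frac{n-1}2;\frac{1+i\varepsilon}{1-i\varepsilon}\,\frac{r^2}{t^2}\Big),$$

where $F_*$ is the value of (2.2) at $z=1$. As $\varepsilon\to0$, $u_k$ tends to $C_kr^\alpha g(z)$ in $C^1_{\rm loc}(\{r<t\})$.

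On the axis, the gradient of this limit is a non-zero multiple of $e_n$. By (A2), we can fix $z_0>1$ such that, for $\varepsilon$ small, (4.4) solves (1.2) in $\{r\le t/z_0\}\setminus\{0\}$ with non-vanishing gradients. We continue its profile from $z=z_0$ down to $z=0$.

2) *The differential system.* Extend $f^0$ by $Cg$ on $[1,z_0]$. Then $f^0$ belongs to $C^1([0,z_0])$ and depends continuously on $\lambda$.

Each $f_k^0$ equals $C_k\ne0$ at $z=1$, so it is a non-trivial solution of $Lf=0$ on both sides. Thus $f_k^0$ and its derivative have no common zero. By compactness $|p[f_k^0]|\ge2\rho_0$ for some $\rho_0>0$.

To obtain a system defined everywhere, we provisionally replace $D^2H_k^\varepsilon(p)$, at $p=p[f_k]$, by
$$A_k(p)=\vartheta(p)D^2H_k^\varepsilon(p)+(1-\vartheta(p))\,\varepsilon I .$$
Here $\vartheta$ is smooth, $0\le\vartheta\le1$, $\vartheta=0$ near $0$, and $\vartheta=1$ for $|p|\ge\rho_0$. Put
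$$s=1-z,\qquad d_k=\frac{A_k(p[f_k])\,\nu\cdot\nu}{\varepsilon(1+z)},\qquad D=D(d_1,d_2).$$
By (A1), the $d_k$ stay in a compact subset of $]0,\infty[$. By (2.1) and (4.1), the system becomes

$$(4.5)\qquad (1+z)(s+\varepsilon D)f''+2\gamma zf'-2\gamma\kappa f=O\big(\varepsilon(|f|+|f'|)\big).$$

It can be solved for $f''$, with a right-hand side which is smooth and of linear growth in $(f,f')$. So its solution $f=f^\varepsilon$ exists on $[0,z_0]$ and depends continuously on $\lambda$.

3) *Estimates.* Put $Q=f'-\kappa f$. We have
$$2\gamma zf'-2\gamma\kappa f=\gamma(1+z)Q-\gamma s(f'+\kappa f).$$
Regard $f$ and $Q$ as functions of $s$. Then (4.5) and the first inequality (3.1) give

$$(4.6)\qquad \frac{df}{ds}=-Q-\kappa f,\qquad \frac{dQ}{ds}=\gamma(s+\varepsilon D)^{-1}Q+O(|f|+|Q|).$$

Put $Z=\langle s\rangle^{-\gamma}Q$. The second inequality (3.1) gives
$$\Big|\frac{df}{ds}\Big|+\Big|\frac{dZ}{ds}\Big|\le M\Big(\frac\varepsilon{s^2+\varepsilon^2}+|s|^{-\gamma}\Big)(|f|+|Z|).$$
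The integral of the first factor in parentheses is bounded independently of $\varepsilon$. Hence $|f|+|Z|\le M$. Moreover, if $s_1,s_2$ have the same sign and $R\varepsilon\le|s_1|\le|s_2|\le\sigma$, then

$$(4.7)\qquad |Z(s_1)-Z(s_2)|\le M\big(R^{-1}+\sigma^{1-\gamma}\big).$$

4) *Passage to the limit.* Take a sequence $\varepsilon\to0$, $\lambda\to\lambda_0$. The second derivatives of $f^\varepsilon$ are bounded away from $z=1$, and $|Q|\le M\langle s\rangle^\gamma$. So a subsequence of $f^\varepsilon$ converges in $C^1([0,z_0])$ to some $\tilde f$.

By (4.5), $L\tilde f=0$ for $z\neq1$. By step 1, $\tilde f=Cg$ on $[1,z_0]$. In particular $\tilde f(1)=C$.

Now put
$$P^\varepsilon(\zeta)=\varepsilon^{-\gamma}Q(\varepsilon\zeta)=(1+\zeta^2)^{\gamma/2}Z(\varepsilon\zeta).$$
By (4.6), $dP^\varepsilon/d\zeta=\gamma(\zeta+D)^{-1}P^\varepsilon+O(\varepsilon^{1-\gamma})$. A further subsequence therefore converges locally uniformly to some $\tilde P$.

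For $s=\varepsilon\zeta$ with $\zeta$ bounded, we have $f_k^\varepsilon\to C_k$ and $p[f_k^\varepsilon]\to C_k\omega^0$. Hence $\vartheta=1$ there. By (4.2), $p[f_k^\varepsilon]$ is a positive multiple of $C_k\omega(z,\varepsilon^\gamma y/C_k)$, where $y=C_kP_k^\varepsilon/f_k^\varepsilon$. So (A3) gives $d_k\to h_k(\tilde P_k)$, and $\tilde P$ solves (3.2) for the parameter $\lambda_0$.

In (4.7) take $s_1=\pm R\varepsilon$ and $s_2=\pm\sigma$. Let first $\varepsilon\to0$, then $R\to\infty$ and $\sigma\to0$. We obtain
$$\lim_{\zeta\to\pm\infty}|\zeta|^{-\gamma}\tilde P(\zeta)=\lim_{s\to0^\pm}|s|^{-\gamma}(\tilde f'-\kappa\tilde f).$$
For the lower sign, the right-hand side is $aC=c^-$. By Remark 3.1, $\tilde P=P$. The upper sign then shows that $\tilde f$ has the data $(C,c^+)$ on the side $z<1$. Thus $\tilde f=f^0$.

The sequence was arbitrary, so $f^\varepsilon\to f^0$ in $C^1([0,z_0])$ uniformly on $\Lambda$. In particular $|p[f_k^\varepsilon]|>\rho_0$ for $\varepsilon$ small. The truncation is then inactive, and $r^\alpha f^\varepsilon$ is a smooth continuation of (4.4) which solves (1.2). ∎

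## § 5. Proof of theorem 1.1.

We first construct a solution of (1.2) in $\mathbb R^n\setminus\{0\}$ with the integrands (4.3). We use two facts.

- If two solutions with non-vanishing gradients, defined for $t\ge0$ and for $t\le0$, have profiles with the same Cauchy data at $z=0$, they form a smooth solution. Indeed, the differential system is regular at $z=0$.
- If $\Psi$ is continuous on the ball $|\xi|\le\rho$ of a Euclidean space and $|\Psi(\xi)-\xi|\le\rho$, then $\Psi$ has a zero. This is Brouwer's theorem applied to $\xi-\Psi(\xi)$.

### 5.1. The cases $n$ even and $n\equiv3\pmod4$.

If $n$ is even, (2.5) allows us to choose $j$ with $\mu_j=-1$. If $n\equiv3\pmod4$, take $j=0$, so that $\mu_j>0$. By Proposition 3.1 (i) or (iii), there is $c$ with $c_1c_2\ne0$ such that $(c,\mu_jc)$ is attainable. For $n$ even this holds with $h_2\equiv1$.

Fix $\rho>0$ small. For every $\delta>0$ we then have a family of layers, with parameter $\xi\in\mathbb R^2$, $|\xi|\le\rho$, whose ends are within $\delta$ of $(c,\mu_jc+\xi)$. Use (4.3) with $\chi$ even in $p_n$ and equal to $1$ near $\{m=m_0\}$. Comparing data, we see that the limit in Proposition 4.1 is
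$$f^0=Cg_j+(c^+-\mu_jc^-)\,g^\sharp .$$

Put $Ef=f'(0)$ if $j=0$, and $Ef=f(0)$ if $j=1$. Then $Eg_j=0$. Also $Eg^\sharp\ne0$, since $g^\sharp$ is not a multiple of $g_j$. Hence
$$Ef^\varepsilon/Eg^\sharp=\xi+O(\delta)+o(1)\qquad(\varepsilon\to0),$$
uniformly in $\xi$. Choosing $\delta$ and then $\varepsilon$ small, we find $\xi$ with $Ef^\varepsilon=0$.

The integrands are even in $p'$ and in $p_n$. Therefore $u(x',-t)=(-1)^ju(x',t)$ extends $u$ to a solution in $\mathbb R^n\setminus\{0\}$.

### 5.2. The case $n\equiv1\pmod4$.

Here we use a nonlinear layer on the upper half of the cone and a linear layer on the lower half. Put
$$\beta=ie^{-i\pi\gamma},\qquad g_*=\tfrac12(1+\beta)g_0+\tfrac12(1-\beta)g_1,\qquad \check g(z)=g_*(-z).$$
By (2.5) and the identities
$$\frac1{\cos\pi\gamma}-\beta\tan\pi\gamma=e^{-i\pi\gamma},\qquad \frac\beta{\cos\pi\gamma}-\tan\pi\gamma=\beta e^{i\pi\gamma},$$
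we find that

$$(5.1)\qquad g_*\text{ has data }(1,ae^{-i\pi\gamma}),\qquad \check g\text{ has data }(\beta,\beta ae^{i\pi\gamma}).$$

Let $c=-ie^{-i\pi\gamma/2}$ and $C^*=c/(a\beta)=-e^{i\pi\gamma/2}/a$. The components of $c/a$ and of $C^*$ are not zero, and their first components have the same sign. Take as parameter $(\xi,\xi')\in\mathbb C^2$, in a small closed ball centred at $0$.

*Upper half-space.* Proposition 3.1 (ii) gives layers with $h_2\equiv1$ and ends within $\delta$ of $(c,e^{i\pi\gamma}c+\xi)$. Use (4.3) with $\chi=1$ near $C_1\omega^0$, and with $\chi=0$ near the image of this vector under $p_n\mapsto-p_n$. This is possible because $\kappa\ne0$. By (5.1), the limit profile in Proposition 4.1 is
$$C^*\check g+\xi g^\sharp+O(\delta).$$

*Lower half-space.* The reflection $t\mapsto-t$ transforms (1.2) into the same system with the integrands $H_k^\varepsilon(p',-p_n)$. Put $C'=C^*+\xi'$. The numbers $C_1'$ and $C_1$ have the same sign, so the first reflected integrand equals $\frac\varepsilon2|p|^2$ in a fixed cone around $C_1'\omega^0$. The second equals $\frac\varepsilon2|p|^2$ everywhere.

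The reflected integrands are thus adapted to the linear layers with $c^-=aC'$. By (3.3) and (5.1), Proposition 4.1 gives solutions with limit profile $C'g_*$. Reflecting back, we obtain solutions for $t\le0$ with limit profile $C'\check g$.

*Matching.* Up to $O(\delta)+o(1)$, the difference of the two Cauchy data at $z=0$ is the Cauchy datum of $\xi g^\sharp-\xi'\check g$. This is an invertible linear function of $(\xi,\xi')$, because $g^\sharp(1)=0\ne\check g(1)$. After composing with its inverse, Brouwer's theorem gives a parameter for which the difference vanishes, provided $\delta$ and then $\varepsilon$ are small. This yields a solution in $\mathbb R^n\setminus\{0\}$.

### 5.3. End of the proof.

Fix $\varepsilon$ and the parameter found above. In 5.1 for $n$ even, and in 5.2, we have $H_2^\varepsilon(p)=\frac\varepsilon2|p|^2$.

It remains to smooth the integrands at $p=0$. The gradients $\nabla u_k$ do not vanish and are homogeneous of degree $\alpha-1<0$. Hence $|\nabla u_k|>\rho_1>0$ in $\Omega\setminus\{0\}$.

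Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $0$ near $0$ and to $1$ for $|p|\ge\rho_1$. Let $\tilde H_k$ be a mollification of $H_k^\varepsilon$, and put
$$H_k=\vartheta H_k^\varepsilon+(1-\vartheta)\tilde H_k .$$
The function $H_k^\varepsilon$ is $C^{1,1}$, so $\tilde H_k$ also satisfies (A1). Moreover
$$D^2H_k=\vartheta D^2H_k^\varepsilon+(1-\vartheta)D^2\tilde H_k+O\big(\|\tilde H_k-H_k^\varepsilon\|_{C^1(|p|\le\rho_1)}\big).$$
For a fine enough mollification, $H_k\in\mathcal H$. A quadratic integrand is left unchanged. The pair $(u_1,u_2)$ solves (1.2) with $H_1,H_2$ in $\Omega\setminus\{0\}$.

Finally, $u_k\in W^{1,2}(\Omega)$ by (1.3). The test functions which vanish near $0$ are dense in $W_0^{1,2}(\Omega)$, so (1.2) holds weakly in $\Omega$. By 1.2, $(u_1,u_2)$ is the saddle-point. ∎

**REMARK 5.1.** Replace $B$ by any constant matrix whose quadratic form is indefinite and of rank at least $3$. Up to sign, this form has signature $(1,2)$ on some three-dimensional subspace. The sign is absorbed by changing $u_2$ into $-u_2$. After a linear change of variables, the example for $n=3$, taken independent of the other variables, gives a non-Lipschitz local solution for this coupling too.

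**REMARK 5.2.** We do not know whether singularities can occur when $B$ is positive definite. Nor do we know whether they can occur for $n=3$ when $H_2$ is quadratic.

## § 6. Applications.

### 6.1. A control problem with a linear elliptic state equation.

For a control $v\in K_1$, define the state $y(v)$ by
$$\Delta y(v)=\Box v\ \text{ in }\Omega,\qquad y(v)\in W_0^{1,2}(\Omega).$$
Take the cost function

$$(6.1)\qquad I(v)=\int_\Omega\Big\{H_1(\nabla v)+\frac1{2\varepsilon}|\nabla y(v)|^2-\phi\,v\Big\}\,dx .$$

**THEOREM 6.1.** *Let $n\ge4$, $n\not\equiv3\pmod4$, and let $\alpha$ be as in Theorem 1.1. There exist $H_1\in\mathcal H$, $\varepsilon>0$, $\phi\in C^\infty(\overline\Omega)$ and smooth boundary data such that the optimal control is non-zero and homogeneous of degree $\alpha$. In particular, for $n=5$ it is unbounded.*

**PROOF.** Take the example of Theorem 1.1 with $H_2=\frac\varepsilon2|p|^2$. Let $y_d$ be the harmonic function with the trace of $u_2$, and put $\phi=\Box y_d$.

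The maximum of $J(v,\cdot)$ on $K_2$ is attained at $y_d+y(v)/\varepsilon$. It equals $I(v)$ up to a constant independent of $v\in K_1$. By (0), $u_1$ minimizes this maximum. The minimizer is unique by strict convexity. ∎

### 6.2. Minimizers from $\mathbb R^n$ into $\mathbb R^n$.

A partial Legendre transformation turns a saddle-point problem into a minimum problem. This device is classical; see CHERKAEV and GIBIANSKY [1] for the quadratic case.

**THEOREM 6.2.** *Let $n\ge3$ and let $\alpha$ be as in Theorem 1.1. There is a smooth uniformly convex function $\mathcal F$ on $\mathbb R^{n\times n}$, with bounded second derivatives, such that $\int_\Omega\mathcal F(DU)\,dx$ has a non-zero minimizer $U:\Omega\to\mathbb R^n$, for its own boundary values, which is homogeneous of degree $\alpha$ and smooth outside $0$.*

**PROOF.** Take the example of Theorem 1.1 and put
$$T=(T',T_n)=B\nabla u_1-\nabla H_2(\nabla u_2).$$
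In $\Omega\setminus\{0\}$ this field is divergence-free and homogeneous of degree $\alpha-1$. By the rotational symmetry, $T'$ is the product of $x'$ and a function of $(r,t)$. Define
$$w=\frac{T_n\,x'-t\,T'}{\alpha+n-2}\in\mathbb R^{n-1}.$$
Euler's identity and $\operatorname{div}T=0$ give $\partial_tw=-T'$ and $\operatorname{div}_{x'}w=T_n$. Since $w$ is also the product of $x'$ and a function of $(r,t)$, the matrix $D_{x'}w$ is symmetric.

Let $H_2^*\in\mathcal H$ be the Legendre transform of $H_2$, and put
$$\Phi(p,\tau)=H_1(p)+H_2^*(Bp-\tau).$$
Then $c_0I\le D^2\Phi\le MI$ for some $c_0>0$. At $(p,\tau)=(\nabla u_1,T)$ we have

$$(6.2)\qquad \Phi_p=\nabla H_1(\nabla u_1)+B\nabla u_2,\qquad\Phi_\tau=-\nabla u_2 .$$

Write an $(n-1)\times n$ matrix as $X=(X',X_n)$, where $X_n$ is the last column. Put $\tau(X)=(-X_n,\operatorname{tr}X')$, so that $\tau(Dw)=T$, and define
$$\mathcal F(p,X)=\Phi(p,\tau(X))+\frac{c_0}2\big(|X'|^2-(\operatorname{tr}X')^2\big).$$
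Then $c_0I\le D^2\mathcal F\le MI$.

We check the Euler equations for $U=(u_1,w)$. The equation for $u_1$ follows from (6.2) and (1.2). For a test field $\varphi$ with values in $\mathbb R^{n-1}$, the variation with respect to $w$ is
$$-\int_\Omega\nabla u_2\cdot\tau(D\varphi)\,dx+c_0\sum_{k,l<n}\int_\Omega(\partial_lw_k-\partial_kw_l)\,\partial_l\varphi_k\,dx .$$
The first term vanishes because $\operatorname{div}\tau(D\varphi)=0$. The second vanishes because $D_{x'}w$ is symmetric. By convexity, $U$ is a minimizer. ∎

## BIBLIOGRAPHY

[1] CHERKAEV A. V., GIBIANSKY L. V., *Variational principles for complex conductivity, viscoelasticity, and similar problems in media with complex moduli*, J. Math. Phys., vol. 35, 1994, pp. 127-145.

[2] DE GIORGI E., *Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari*, Mem. Accad. Sci. Torino (3), vol. 3, 1957, pp. 25-43.

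[3] DE GIORGI E., *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital. (4), vol. 1, 1968, pp. 135-137.

[4] ERDÉLYI A., MAGNUS W., OBERHETTINGER F., TRICOMI F. G., *Higher transcendental functions*, vol. 1, McGraw-Hill, 1953.

[5] FREHSE J., *An irregular complex valued solution to a scalar uniformly elliptic equation*, Calc. Var. Partial Differential Equations, vol. 33, 2008, pp. 263-266.

[6] GIAQUINTA M., *Multiple integrals in the calculus of variations and nonlinear elliptic systems*, Princeton University Press, 1983.

[7] LEMAIRE B., *Saddle-point problems in partial differential equations and applications to linear quadratic differential games*, Ann. Scuola Norm. Sup. Pisa (3), vol. 27, 1973, pp. 105-160.

[8] MAZ'YA V. G., NAZAROV S. A., PLAMENEVSKII B. A., *Absence of De Giorgi-type theorems for strongly elliptic equations with complex coefficients*, Zap. Nauchn. Sem. LOMI, vol. 115, 1982, pp. 156-168.

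[9] MOONEY C., SAVIN O., *Some singular minimizers in low dimensions in the calculus of variations*, Arch. Ration. Mech. Anal., vol. 221, 2016, pp. 1-22.

[10] NASH J., *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math., vol. 80, 1958, pp. 931-954.

[11] NEČAS J., *Example of an irregular solution to a nonlinear elliptic system with analytic coefficients and conditions for regularity*, in *Theory of Nonlinear Operators*, Akademie-Verlag, Berlin, 1977, pp. 197-206.

[12] ŠVERÁK V., YAN X., *Non-Lipschitz minimizers of smooth uniformly convex functionals*, Proc. Natl. Acad. Sci. USA, vol. 99, 2002, pp. 15269-15276.
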